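# The best step size in a band: stochastic gradient descent beyond the random reshuffling rate

Claude

*Autonomous unpublished manuscript*

**Abstract:** A bandwidth-based step size may take any value between $b/j$ and $B/j$ at iteration $j$. Recent algorithms let the sampled data select this value, but their guarantees do not depend on the selection. We ask what the best selection is worth for plain stochastic gradient descent with independent sampling on a sum of $N$ functions in $\mathbb R^d$. For every $B>b$, with $b$ above a curvature threshold, we construct a rule whose mean squared error is asymptotically $O(d\min\{d,\ln N\}/T^2)$. The known rate for this band is $1/T$, and the worst-case rate of random reshuffling is $N/T^2$. A lower bound for all rules shows that the dependence on $d$ is optimal up to the factor $\min\{d,\ln N\}$. For unrestricted dimension, we determine the exact minimax constant as $N\to\infty$. The analysis covers non-convex, gradient dominated objectives.

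**Keywords:** bandwidth-based step size; stochastic gradient descent; vector balancing; gradient dominated functions; lower bounds

## 1. Introduction

Training a model by empirical risk minimization leads to the problem
$$\min_{\omega\in\mathbb R^d}\ \phi(\omega)=\frac1N\sum_{i=1}^N\phi_i(\omega),\qquad N\ge2. \tag{1.1}$$
Wang, Yuan, Lu and Wei [1] recently proposed a method for (1.1) with three ingredients: the SARAH gradient estimator, a three-term conjugate gradient direction, and a step size in the band $[b/j,B/j]$. A Barzilai–Borwein quotient of sampled gradient estimates determines where in the band the step lies. Their analysis, however, uses only upper and lower bounds on the step. This raises a question: *what is the best way for the data to choose the step inside the band, and how much can that choice gain?*

To isolate its effect, we remove the other two ingredients and study stochastic gradient descent (SGD):
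$$\omega_{j+1}=\omega_j-\frac{a_j}{j}\nabla\phi_{i_j}(\omega_j),\qquad a_j\in[b,B],\quad j\ge j_0. \tag{1.2}$$
Here $0<b<B$, $j_0\ge2$, and $\omega_{j_0}$ is given. The index $i_j$ is uniform and independent of the past. A *rule* chooses $a_j$ from the past, from $i_j$, and from independent randomness. In our lower bounds, it may also know all the functions $\phi_i$. When $\phi$ has a unique minimizer $\omega_*$, we measure a rule by
$$\mathcal E=\limsup_{T\to\infty}T^2\,\mathbb E\|\omega_T-\omega_*\|^2 .$$

### 1.1. Related works

- **Bandwidth-based step sizes.** Wang and Yuan [2] introduced the band and proved the rate $O(1/T)$ for strongly convex problems. Nguyen et al. [3] proved an $\Omega(1/T)$ lower bound for SGD, which excludes steps computed from the current stochastic gradient.
- **Control of the sampling order.** Random reshuffling attains $N/T^2$ up to logarithms [4]. With constant steps, this order cannot be improved [5], even in dimension three [6]. Better bounds hold at the ends of epochs under regularity of the Hessian [5, 7]. GraB [8] removes the factor $N$, up to logarithms, by using gradients to choose the order. The principle that small partial sums of gradient errors accelerate SGD is developed in [9]. In (1.2), the order cannot be controlled.
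- **Reweighting a random stream.** Dwivedi et al. [10] showed that slight thinning or reweighting gives independent uniform points polylogarithmic discrepancy. This is the closest earlier idea. FedAU [11] computes weights from participation histories to remove sampling bias.
- **Sources of our tools.** Balancing vectors while preserving a prescribed law appears in [12], and cancellation of probability fluxes appears in event-chain Monte Carlo [13]. Our matrix (2.5) follows the Gram–Schmidt walk design [14]. Densities with a Lipschitz logarithm are standard in differential privacy [15]. The clipping rule in Section 2.3 is a base-stock policy from inventory theory [16].

### 1.2. Our contributions

1) We construct a rule with $\mathcal E=O(d\min\{d,\ln N\})$. In fixed dimension this bound is independent of $N$, although the samples are drawn with replacement. For strongly convex components we give a non-asymptotic version that uses only $N$ extra gradients in total.

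2) We prove that every rule on every problem satisfies
$$\mathcal E\ge \frac{b^4}{(B-b)^{2}}(\operatorname{tr}\Sigma^{1/2})^2,$$
where $\Sigma$ is the covariance of the gradients at $\omega_*$.

3) For unrestricted dimension, we show that the minimax value of $\mathcal E$ is $(V_*+o(1))N\operatorname{tr}\Sigma$ as $N\to\infty$, with an explicit $V_*=V_*(b,B)$. Rules that see only the indices cannot improve on this value even when $d=1$.

These results concern the step size alone. They do not compete with the linear rates of variance-reduced directions.

### 1.3. Work plan

Section 2 describes the algorithm. Section 3 proves the upper and lower bounds. Section 4 evaluates them on two models and derives the minimax statements, and Section 5 concludes.

## 2. Motivation

### 2.1. The band as a balancing device

Put $g_i=\nabla\phi_i(\omega_*)$ and $G=[g_1,\dots,g_N]$, so that $G\mathbf 1=0$. Let $\Sigma=GG^T/N$ and $\sigma^2=\operatorname{tr}\Sigma$. If the component gradients are $L$-Lipschitz, then $z_j=(j-1)(\omega_j-\omega_*)$ satisfies
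$$z_{j+1}=z_j-a_jg_{i_j}+\varrho_j,\qquad \|\varrho_j\|\le(1+BL)\|\omega_j-\omega_*\|. \tag{2.1}$$
A good rule should therefore keep the sums $\sum_j a_jg_{i_j}$ small. We track a vector $q\in\mathbb R^N$ whose $i$th coordinate is the weight still owed to sample $i$, and choose the steps so that the law of $q$ never changes.

### 2.2. Designs and the algorithm

A *design* consists of a number $v\in(b,B)$, measurable maps $\alpha_i:\mathbb R^N\to[b,B]$, and a positive probability density $\pi$ on $\mathbb R^N$ with a finite exponential moment. We require two properties.

**(D1)** For $q\sim\pi$, every $i$, and every $C^1$ function $h$ with polynomially bounded gradient,
$$\mathbb E\,h(q-\alpha_i(q)e_i)=\mathbb E[h(q)-v\,\partial_ih(q)].$$

**(D2)** For every $q$ and $i$, the map $t\mapsto\alpha_i(q+t\mathbf 1)$ is locally Lipschitz and takes both values $b$ and $B$.

> **Algorithm 1** Balanced bandwidth SGD
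>
> Given a design and $\omega_{j_0}$, draw $q(j_0)\sim\pi$.
>
> **for** $j=j_0,j_0+1,\dots$ **do**
>
> 1. Draw a uniform index $i_j$ and an independent $\xi_j\sim\mathrm{Exp}(1)$.
> 2. Set $a_j=\alpha_{i_j}(q(j))$ and perform (1.2).
> 3. Set $q(j+1)=q(j)-a_je_{i_j}+\frac vN\xi_j\mathbf 1$.
>
> **end for**

The quality of a design is measured by
$$\mathcal D=\mathbb E\|G(q-\mathbb Eq)\|^2,\qquad q\sim\pi.$$
We will use the following consequence of integration by parts, for $c>0$ and $\xi\sim\mathrm{Exp}(1)$:
$$h(y)=\mathbb E[(h-ch')(y+c\xi)]. \tag{2.2}$$

### 2.3. Design I: using only the indices

Fix $v\in(b,B)$, and let $\vartheta>0$ solve $v\vartheta=1-e^{-\vartheta B}$. Let $X$ be exponential with rate $\vartheta$. Independently, let $Y$ be a sum of $k$ independent uniform variables on $[0,b]$, where $k\ge0$ is drawn with probability $(1-b/v)(b/v)^k$. This is the Pollaczek–Khinchine law of queueing theory. The variable $Q=X-Y$ has variance
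$$V(v)=\frac1{\vartheta^2}+\frac{b^3}{3(v-b)}+\frac{b^4}{4(v-b)^2}. \tag{2.3}$$
In Design I, the coordinates of $q$ are independent copies of $Q$, and
$$\alpha_i(q)=\min\{B,\max\{b,q_i\}\}.$$
The function $V$ is smooth and tends to infinity at both ends of $(b,B)$. We write $V_*$ for its minimum.

### 2.4. Design II: using the gradients

Define
$$\Lambda(G)=\inf\{\operatorname{tr}K:\ K\succ0,\ K\succeq g_ig_i^T\text{ for all }i\},\qquad \ell=\min\{d,2\ln 2N\},$$
and write $\Lambda=\Lambda(G)$. Then
$$\sigma^2\le\Lambda\le d\max_i\|g_i\|^2. \tag{2.4}$$
Let $\hat G\neq0$ be an estimate of $G$, and take a matrix $K$ that is feasible for $\hat G$ with $\operatorname{tr}K\le2\Lambda(\hat G)$. Let $\theta>0$ solve $e^{\theta b}+e^{-\theta B}=2$, and set
$$v=\frac{e^{\theta b}-1}{\theta}=\frac{1-e^{-\theta B}}{\theta},\qquad P=\hat G^TK^{-1}\hat G+\frac{I}{\ln 2N}. \tag{2.5}$$
Design II uses the density $\pi\propto e^{-U}$, where
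$$U(q)=\max_{\|u\|_\infty\le1}\left\{\theta\langle u,q\rangle-32\ell\,u^TP^{-1}u\right\}.$$
The weight $\alpha_i(q)$ is the unique root $a$ of
$$\int_0^a\pi(q-te_i)\,dt=v\,\pi(q-ae_i). \tag{2.6}$$
Near the origin, $\pi$ is Gaussian, which keeps $Gq$ small. Its logarithm is Lipschitz, which keeps the root of (2.6) in the band.

## 3. Global convergence analysis

### 3.1. Assumptions

**Assumption I:** Each $\phi_i$ is bounded below and has an $L$-Lipschitz gradient.

**Assumption II:** The function $\phi$ is $\lambda$-gradient dominated: $\phi-\phi_*\le\lambda\|\nabla\phi\|^2$, where $\phi_*=\min\phi$. We put $\mu=1/(2\lambda)$.

**Assumption III:** The minimizer $\omega_*$ is unique, and $\sigma>0$.

Assumptions I and II hold throughout. Assumption III is in force whenever $\omega_*$ or $G$ appears. We write $\|X\|_{L^p}=(\mathbb E\|X\|^p)^{1/p}$.

### 3.2. Convergence analysis

**Lemma 3.1.** *Design I is a design, and $\mathcal D=NV(v)\sigma^2$.*

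*Proof.* Only (D1) needs checking. For $s$ near zero,
$$M(s):=\mathbb Ee^{sQ}=\frac{\vartheta}{\vartheta-s}\,\mathbb Ee^{-sY},\qquad \mathbb Ee^{-sY}=\frac{(v-b)s}{vs-1+e^{-sb}}.$$
The second formula also holds for all $s>0$. For $x\ge0$ we have $\mathbb P(Q>x)=e^{-\vartheta x}\mathbb Ee^{-\vartheta Y}$. The equation for $\vartheta$ then gives $\mathbb P(b<Q\le B)=(v-b)\vartheta$.

Let $r(x)=x-\min\{B,\max\{b,x\}\}$. Since the positive tail of $Q$ is memoryless,
$$\mathbb Ee^{sr(Q)}=e^{-sb}M(s)-\mathbb P(b<Q\le B)\frac{s}{\vartheta-s}=(1-vs)M(s).$$
Thus $r(Q)+v\xi$ has the law of $Q$. Now (2.2), applied in the $i$th coordinate, gives (D1). □

**Lemma 3.2.** *Design II is a design, and $\theta\ge(B-b)/B^2$.*

*Proof.* The maximizer $u$ defining $U$ is unique, so $U$ is $C^1$ with $\nabla U=\theta u$. Hence $|\partial_iU|\le\theta$. Also $U\ge\theta\|q\|_1-\mathrm{const}$, which gives an exponential moment.

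Fix all coordinates except $x=q_i$. Let $f$ and $F$ be the conditional density and distribution function of $x$. Since $|f'|\le\theta f$ and $v\theta<1$, the function $\Psi=F+vf$ is a strictly increasing distribution function. Equation (2.6) says that $y=x-a$ satisfies $\Psi(y)=F(x)$. So the root is unique, and $y$ has density $f+vf'$. Integration by parts gives (D1).

For $t\ge0$ we have $e^{-\theta t}\le f(y+t)/f(y)\le e^{\theta t}$. By the two formulas for $v$,
$$F(y+b)\le F(y)+vf(y)\le F(y+B).$$
The middle expression equals $F(x)$, so $a\in[b,B]$.

The implicit function theorem shows that $\alpha_i$ is $C^1$. When all coordinates of $q$ are sufficiently large, $\nabla U=\theta\mathbf 1$ and (2.6) gives $a=B$. When all are sufficiently negative, $\nabla U=-\theta\mathbf 1$ and $a=b$. This proves (D2).

Finally, let $t=(B-b)/B^2$ and $c=b/B$. Then $c^2e^{tb}\le ce^{1-c}\le1$. By Taylor's formula,
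$$e^{tb}+e^{-tB}\le2-t(B-b)+t^2B^2=2.$$
Convexity gives $\theta\ge t$. □

**Lemma 3.3.** *Design II satisfies*
$$\mathcal D\le\frac{2^{10}\,\ell B^4}{(B-b)^2}\left(\Lambda+\ln(2N)\|G-\hat G\|_F^2\right).$$

*Proof.* Substitute $q=8\sqrt\ell\,\theta^{-1}P^{-1/2}Z$. Completing the square gives
$$U=\tfrac12\|Z\|^2-\tfrac12\operatorname{dist}(Z,A)^2,\qquad A=\{x:\|P^{1/2}x\|_\infty\le8\sqrt\ell\}.$$
In these coordinates, $\pi$ is the standard Gaussian law weighted by $e^{\operatorname{dist}(Z,A)^2/2}$ and divided by a constant that is at least 1.

Now let $Z$ be standard Gaussian. The vector $P^{1/2}Z$ has the law of $\hat G^TK^{-1/2}Z'+Z''/\sqrt{\ln2N}$, with independent standard Gaussians $Z'\in\mathbb R^d$ and $Z''\in\mathbb R^N$. The columns of $K^{-1/2}\hat G$ have norm at most 1. Hence
$$\mathbb E\|P^{1/2}Z\|_\infty\le\sqrt\ell+\sqrt2 .$$
The set $\{x:\|P^{1/2}x\|_\infty\le2\sqrt\ell+2\sqrt2\}$ therefore has Gaussian measure at least $1/2$. Since $P_{ii}\le2$, its 2-neighborhood lies in $A$.

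By Gaussian isoperimetry [17], the complement of the $\rho$-neighborhood of a set of measure at least $1/2$ has measure at most $\frac12e^{-\rho^2/2}$. For a unit vector $u$, $t\ge0$ and $\rho=t+2$, it follows that
$$\mathbb E[\langle u,Z\rangle^2;\operatorname{dist}(Z,A)>t]\le\tfrac12\rho^2e^{-\rho^2/2}+\mathbb E(\langle u,Z\rangle^2-\rho^2)_+\le\rho^2e^{-\rho^2/2}.$$
Consequently,
$$\mathbb E\big[\langle u,Z\rangle^2e^{\operatorname{dist}(Z,A)^2/2}\big]\le1+\int_0^\infty t(t+2)^2e^{-2t-2}dt<2.$$
Thus $\operatorname{Cov}_\pi(q)\preceq128\,\ell\theta^{-2}P^{-1}$.

Put $E=\hat G-G$. If $K_0$ is feasible for $G$, then $2K_0+2EE^T$ is feasible for $\hat G$. Hence $\operatorname{tr}K\le4\Lambda+4\|E\|_F^2$. Moreover, $\hat GP^{-1}\hat G^T\preceq K$ and $P^{-1}\preceq\ln(2N)I$. Therefore
$$\|GP^{-1/2}\|_F^2\le2\operatorname{tr}K+2\ln(2N)\|E\|_F^2\le8\left(\Lambda+\ln(2N)\|E\|_F^2\right).$$
The bound on $\theta$ in Lemma 3.2 completes the proof. □

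**Lemma 3.4.** *For every design, the sequence $(q(j),i_j,\xi_j)$ is stationary and ergodic. Moreover,*
$$\mathbb E\alpha_i(q)=v,\qquad \mathbb E[\alpha_i(q)(q-\mathbb Eq)]=\tfrac12\mathbb E[\alpha_i(q)^2]\,e_i. \tag{3.1}$$

*Proof.* For (3.1), apply (D1) to the functions $q_i$ and $q_iq_k$.

By (D1), subtracting $a_je_{i_j}$ multiplies the characteristic function of $\pi$ at $u$ by $1-\sqrt{-1}\,v\langle u,\mathbf 1\rangle/N$. Adding $v\xi_j\mathbf 1/N$ divides it by the same factor. This proves stationarity.

Since $(i_j,\xi_j)$ is drawn independently of the past, ergodicity follows if every indicator $f$ with $f(q(j+1))=f(q(j))$ almost surely is constant almost everywhere. Given $q(j)$ and $i_j$, such an $f$ is constant almost everywhere on the ray that carries $q(j+1)$. As $\pi$ is positive, $f(\cdot+t\mathbf 1)=f$ almost everywhere for each $t>0$. After a change on a null set, $f$ is constant along $\mathbf 1$.

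It follows that $f(q-\alpha_i(q+t\mathbf 1)e_i)=f(q)$ for almost all $(q,t)$. Locally Lipschitz maps of the line send null sets to null sets. So (D2) gives $f(\cdot-ae_i)=f$ almost everywhere, for almost every $a\in[b,B]$. These periods generate $\mathbb R$. This holds for each $i$, so $f$ is constant almost everywhere. □

Put $\bar q(j)=q(j)-\mathbb Eq$ and $S_j=G\bar q(j)$. Then $S_{j+1}=S_j-a_jg_{i_j}$ and $\mathbb E\|S_j\|^2=\mathcal D$. For $k>s$, summation by parts gives deterministic coefficients $c_j$ such that
$$\sum_{j=s}^{k-1}\frac{q(j)-q(j+1)}j=\sum_{j=s}^kc_j\bar q(j),\qquad\sum_j|c_j|=\frac2s. \tag{3.2}$$

We first treat strongly convex components, adapting the reference-sequence argument of [4].

**Theorem 3.1.** *Suppose that each $\phi_i$ is $\mu$-strongly convex, $b\mu\ge3$ and $j_0\ge BL$. For every design and every $T\ge j_0$,*
$$\mathbb E\|\omega_T-\omega_*\|^2\le\frac{2j_0^3}{T^3}\|\omega_{j_0}-\omega_*\|^2+\frac{8BL\,\mathcal D}{T^2}.$$

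*Proof.* Let $y_j=\omega_*+\sum_{k=j}^{T-1}a_kg_{i_k}/k$. Then $y_T=\omega_*$, and (3.2) gives $\mathbb E\|y_j-\omega_*\|^2\le4\mathcal D/j^2$.

At step $j$, put $\eta=a_j/j\le1/L$ and
$$f(\omega)=\phi_{i_j}(\omega)-\phi_{i_j}(\omega_*)-\langle g_{i_j},\omega-\omega_*\rangle .$$
Then $\omega_{j+1}-y_{j+1}=\omega_j-y_j-\eta\nabla f(\omega_j)$. Strong convexity gives
$$\langle\nabla f(\omega_j),\omega_j-y_j\rangle\ge f(\omega_j)-f(y_j)+\tfrac\mu2\|\omega_j-y_j\|^2.$$
Smoothness gives $\|\nabla f\|^2\le2Lf$ and $f(y_j)\le\frac L2\|y_j-\omega_*\|^2$. On every path, therefore,
$$\|\omega_{j+1}-y_{j+1}\|^2\le(1-3/j)\|\omega_j-y_j\|^2+\frac{BL}j\|y_j-\omega_*\|^2 .$$
Since $j\ge4$, we have $1-3/j\le j^3/(j+1)^3$ and $(1+1/j)^3<2$. Hence $j^3\mathbb E\|\omega_j-y_j\|^2$ increases by at most $8BL\mathcal D$ per step. Its initial value is at most $2j_0^3\|\omega_{j_0}-\omega_*\|^2+8j_0\mathcal D$. Summing and using $BL>1$ proves the claim. □

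**Corollary 3.1.** *In the setting of Theorem 3.1, let $j_0=\lceil BL\rceil$ and $j_1=j_0+\lceil N\sqrt{\ln2N}\rceil$. Run Design I with $v=(b+B)/2$ until time $j_1$. Then restart Algorithm 1 at time $j_1$ with Design II, taking the columns of $\hat G$ to be $\nabla\phi_i(\omega_{j_1})$. For $T\ge j_1$,*
$$\mathbb E\|\omega_T-\omega_*\|^2\le C\left(\Lambda+\|\omega_{j_0}-\omega_*\|^2\right)\left(\frac{\ell}{T^2}+\frac{N^2\sqrt{\ln2N}}{T^3}\right),$$
*where $C$ depends only on $b$, $B$ and $L$.*

*Proof.* Note that $\hat G\ne0$, since $\sigma>0$ and $\omega_*$ is the only stationary point. Put $\Lambda'=\Lambda+\|\omega_{j_0}-\omega_*\|^2$. Theorem 3.1 and Lemma 3.1 give $\mathbb E\|\omega_{j_1}-\omega_*\|^2\le C\Lambda'N/j_1^2$. Since $\|G-\hat G\|_F^2\le NL^2\|\omega_{j_1}-\omega_*\|^2$, Lemma 3.3 gives $\mathbb E\mathcal D\le C\ell\Lambda'$ for the second phase. Apply Theorem 3.1 again, conditionally on the first phase. □

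We now drop convexity.

**Theorem 3.2.** *For every design with $v\mu>1$ and every $p\ge2$,*
$$\big\|\sqrt{\phi(\omega_T)-\phi_*}\big\|_{L^p}=O(1/T).$$

*Proof.* Let $\delta(\omega)=\sqrt{\phi(\omega)-\phi_*}$ and $\delta_j=\delta(\omega_j)$. An $L$-smooth function $f$ satisfies $\|\nabla f\|^2\le2L(f-\inf f)$. Hence $\delta$ is Lipschitz, $\|\nabla\phi\|\le C\delta$, and $\|\nabla\phi_i\|\le C(1+\delta)$. The constants $C$ may depend on the problem and the design, but not on $\epsilon$, $s$ or $p$ below.

Fix a small $\epsilon>0$. Let $s\ge\max\{j_0,\epsilon^{-2}\}$ and $t=\lceil(1+\epsilon)s\rceil$. For $s\le k\le t$, define
$$\Gamma_k=\sum_{j=s}^{k-1}\frac1j,\qquad x_k=\sum_{j=s}^{k-1}\frac{\xi_j-1}j,\qquad \nu_k=\sum_{j=s}^{k-1}\frac{q(j)-q(j+1)}j.$$
Then $\Gamma_t=\epsilon+O(\epsilon^2)$. The Marcinkiewicz–Zygmund inequality gives $\|x_k\|_{L^p}\le Cp^2s^{-1/2}$. By (3.2) and the exponential moment, $\|\nu_k\|_{L^p}\le Cp/s$.

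The update of $q$ implies
$$\sum_{j=s}^{k-1}\frac{a_j}j\nabla\phi_{i_j}(\omega_s)=v(\Gamma_k+x_k)\nabla\phi(\omega_s)+\sum_i\nu_{k,i}\nabla\phi_i(\omega_s).$$
Put $u_k=(|x_k|+\|\nu_k\|)\delta_s+\|\nu_k\|$ and $J=BL\sum_{j=s}^{t-1}\|\omega_j-\omega_s\|/j$. Then
$$\|\omega_k-\omega_s+v\Gamma_k\nabla\phi(\omega_s)\|\le Cu_k+J.$$
Let $\bar u$ be the average of $u_s,\dots,u_{t-1}$ with weights proportional to $1/k$. Summing the last inequality with these weights gives $J\le C\epsilon(\epsilon\delta_s+\bar u+J)$. For small $\epsilon$, this yields $J\le C\epsilon^2\delta_s+C\bar u$.

By Assumption II, a gradient step of small size $h$ multiplies $\delta$ by at most $1-\mu h+Ch^2$. Since $\delta$ is Lipschitz,
$$\delta_k\le(1-v\mu\Gamma_k+C\epsilon^2+\gamma_k)\delta_s+\zeta_k, \tag{3.3}$$
where $\gamma_k,\zeta_k\ge0$, $\|\gamma_k\|_{L^p}\le Cp^2s^{-1/2}$ and $\|\zeta_k\|_{L^p}\le Cp/s$.

Use consecutive blocks $s_{n+1}=\lceil(1+\epsilon)s_n\rceil$, so that $s_n\asymp(1+\epsilon)^n$. Because $v\mu>1$, we can fix $\epsilon$ and $\rho\in(\frac12,\frac1{1+\epsilon})$ for which (3.3) gives
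$$\delta_{s_{n+1}}\le(\rho+\gamma^{(n)})\delta_{s_n}+\zeta^{(n)}.$$
Therefore
$$\delta_{s_n}\le\Pi\Big(\rho^{n-1}\delta_{s_1}+\sum_{k<n}\rho^{n-1-k}\zeta^{(k)}\Big),\qquad \Pi=\prod_{n\ge1}(1+2\gamma^{(n)}).$$
Hölder's inequality with exponents $pn(n+1)$ shows that, for every $p$,
$$\|\Pi\|_{L^p}\le\prod_{n\ge1}(1+Cp^2n^4s_n^{-1/2})<\infty.$$
The variable $\delta_{s_1}$ is bounded. Cauchy–Schwarz now gives $\|\delta_{s_n}\|_{L^p}=O(1/s_n)$, and (3.3) covers the indices inside each block. □

**Theorem 3.3.** *Suppose that each $\phi_i$ is $C^2$ and that the design has $v\mu>1$. Let $H_i=\nabla^2\phi_i(\omega_*)$ and $H=\nabla^2\phi(\omega_*)$. Then*
$$\lim_{T\to\infty}T^2\mathbb E\|\omega_T-\omega_*\|^2=\mathcal D+\|\beta\|^2,$$
*where*
$$\beta=-(vH-I)^{-1}\frac1{2N}\sum_i\mathbb E[\alpha_i(q)^2]H_ig_i,\qquad\|\beta\|\le\frac{B^2L\sigma}{2(v\mu-1)}.$$

*Proof.* Gradient dominance implies the quadratic growth bound $\phi(\omega)-\phi_*\ge\frac\mu2\|\omega-\omega_*\|^2$; see [18]. Thus $H\succeq\mu I$, which gives the bound on $\beta$. By Theorem 3.2, $z_j$ and $D_j=z_j-S_j$ are bounded in every $L^p$.

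Put $A_j=I-a_jH_{i_j}$. Taylor expansion of (1.2) gives
$$D_{j+1}=D_j+\frac{A_jD_j+A_jS_j+\varepsilon_j}{j-1}.$$
Here $\|\varepsilon_j\|$ is at most $\|z_j\|$ times a bounded factor that tends to zero in probability. Hence $\|\varepsilon_j\|_{L^2}\to0$. By (3.1),
$$\mathbb EA_j=I-vH,\qquad\mathbb E[A_jS_j]=(vH-I)\beta.$$

Fix a small $\epsilon>0$, and for large $t$ let $s=\lfloor t/(1+\epsilon)\rfloor$. For $s\le j\le t$ we have $\|D_j-D_s\|_{L^2}=O(\epsilon)$. By Lemma 3.4 and the mean ergodic theorem, the averages of $A_j$ and $A_jS_j$ over this block converge to their means in $L^4$. So, in $L^2$,
$$D_t-\beta=\big(I-\epsilon(vH-I)\big)(D_s-\beta)+O(\epsilon^2)+o(1).$$
It follows that $\limsup_t\|D_t-\beta\|_{L^2}\le C\epsilon/(v\mu-1)$. Letting $\epsilon\to0$ gives $z_t-S_t\to\beta$ in $L^2$. Finally, $\mathbb ES_t=0$ and $\mathbb E\|S_t\|^2=\mathcal D$. □

### 3.3. Lower bounds

In this subsection the rule is arbitrary. We may assume $\mathcal E<\infty$. Then $z_j$ is bounded in $L^2$, and $\|\varrho_j\|_{L^2}\to0$ in (2.1).

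**Theorem 3.4.** *Every rule satisfies*
$$\mathcal E\ge\frac{b^4}{(B-b)^2}\big(\operatorname{tr}\Sigma^{1/2}\big)^2.$$

*Proof.* Let $M$ be the pseudoinverse of $\Sigma^{1/2}$. By (2.1), the increments of the bounded sequence $\mathbb E[z_j^TMz_j]$ equal
$$-2\mathbb E[a_j\langle Mz_j,g_{i_j}\rangle]+\mathbb E[a_j^2g_{i_j}^TMg_{i_j}]+o(1).$$
Since $\mathbb E\langle Mz_j,g_{i_j}\rangle=0$, we may replace $a_j$ in the first term by $a_j-(B+b)/2$. The matrix $M\Sigma M$ is an orthogonal projection. By Cauchy–Schwarz, the increments are therefore at least
$$-(B-b)\|z_j\|_{L^2}+b^2\operatorname{tr}\Sigma^{1/2}+o(1).$$
The increments of a bounded sequence cannot have a positive limit inferior. Hence $(B-b)\sqrt{\mathcal E}\ge b^2\operatorname{tr}\Sigma^{1/2}$. □

The exact constant requires a nonlinear test function. With $r$ as in Lemma 3.1, write $\mathcal A_vh=vh'+h\circ r-h$. Let $Q_v$ be the variable of Design I and $m(v)=\mathbb EQ_v$. Property (D1) says that $\mathbb E\mathcal A_vh(Q_v)=0$.

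**Lemma 3.5.** *For each $v\in(b,B)$ there is a $C^1$ function $\psi$ with $\psi(0)=0$ and $0\le\psi'(x)\le C(1+|x|)$ such that*
$$\mathcal A_v\psi(x)=m(v)-x,\qquad 2\,\mathbb E\psi(Q_v)=V'(v).$$

*Proof.* Consider a process that rises at speed $v$ and jumps from $x$ to $r(x)$ at rate 1. Call a jump from $[b,B]$ a reset. Let $\tau(x)$ be the expected time to the first reset when the process starts at $x$.

The drift is $v-b>0$ below zero and $v-B<0$ above $B$, and the process cannot skip over $[0,B]$. By optional stopping, it reaches this interval in expected time at most $C(1+|x|)$. From $[0,B]$, with probability bounded below, the first jump starts in $(B,B+b)$ and the second is a reset. This event takes time at most $3B/v$. In any case, the position at time $3B/v$ has bounded first absolute moment. Repeating these trials gives $\tau(x)\le C(1+|x|)$.

Put $k=(\tau\circ r)\,r'$, where $r'$ equals 0 on $(b,B)$ and 1 outside $[b,B]$. Conditioning on the first jump gives
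$$\tau(x)=1+\int_0^\infty e^{-t}k(x+vt)\,dt.$$
So $\tau$ is locally Lipschitz, and $v\tau'+k-\tau=-1$ almost everywhere. Let $\psi(x)=\int_0^x\tau$. Then $(\mathcal A_v\psi)'=-1$ almost everywhere, and (D1) gives $\mathcal A_v\psi=m(v)-x$.

Next let $h(x)=2\int_0^x\psi$. Where $r'=0$, we have $\psi\circ r=\psi(0)=0$. Hence $(\mathcal A_vh)'=2\mathcal A_v\psi$, and (D1) gives
$$\mathcal A_vh(x)=V(v)-(x-m(v))^2.$$
For $u$ near $v$, the identity $\mathbb E\mathcal A_uh(Q_u)=0$ now reads
$$V(u)-V(v)+(m(u)-m(v))^2=2(u-v)\,\mathbb E\psi(Q_u).$$
Divide by $u-v$ and let $u\to v$. The expectation converges because the moment generating functions converge near zero. □

**Theorem 3.5.** *Let $\chi\ge0$ be defined by $\chi^2=\frac1N\sum_{i\ne k}\langle g_i,g_k\rangle^2$. There is a constant $C_0=C_0(b,B)$ such that every rule satisfies*
$$\mathcal E\ge N(V_*\sigma^2-C_0\chi).$$

*Proof.* Take $v$ minimizing $V$. By Lemma 3.5, $\mathbb E\psi(Q_v)=0$. Put $C_0=2(B-b)\|\psi(Q_v)\|_{L^2}$.

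Alongside the given rule, run the $q$-update of Design I on the same indices, with independent auxiliary randomness. Denote its weights by $a_j^\circ$, and set
$$y(j)=q(j)-a_j^\circ e_{i_j},\qquad W_j=\sum_i\psi(y_i(j))g_i,\qquad D_j=z_j-S_j .$$
Let $\mathcal G$ contain the history through step $j-1$, except for $\xi_{j-1}$. Since $S_j=Gy(j-1)$, both $S_j$ and $D_j$ are $\mathcal G$-measurable. By (2.2) with $c=v/N$,
$$\mathbb E[\psi(y_i(j))-\psi(y_i(j-1))\mid\mathcal G]=\tfrac1N\mathbb E[\mathcal A_v\psi(q_i(j))\mid\mathcal G].$$
Thus $\mathbb E[W_j-W_{j-1}\mid\mathcal G]=-S_j/N$. By (2.1), the increments of the bounded sequence $\mathbb E\langle D_j,W_{j-1}\rangle$ equal
$$-\tfrac1N\mathbb E\langle D_j,S_j\rangle+\mathbb E[(a_j^\circ-a_j)\langle g_{i_j},W_j\rangle]+o(1).$$

In the middle term, the summand of $W_j$ with index $i_j$ contributes a nonnegative amount. Indeed, $y_{i_j}(j)>0$ forces $a_j^\circ=B$, and $y_{i_j}(j)<0$ forces $a_j^\circ=b$.

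The other summands involve the variables $\psi(q_k(j))$. These are centered, mutually independent, and independent of $i_j$. By Cauchy–Schwarz, they contribute at least $-C_0\chi/2$. Consequently,
$$\limsup_j\mathbb E\langle D_j,S_j\rangle\ge-NC_0\chi/2.$$
The claim follows from $\|z_j\|^2\ge\|S_j\|^2+2\langle D_j,S_j\rangle$ and Lemma 3.1. □

## 4. Model problems

We evaluate the bounds analytically. Assume $b\mu\ge1$, so that Theorem 3.3 applies to both designs. The two models have the form
$$\phi_i(\omega)=\frac\mu2\|\omega\|^2+\langle g_i,\omega\rangle,\qquad\|g_i\|=R,\qquad\omega_{j_0}=0.$$
Minimax values refer to $C^2$ problems satisfying Assumptions I–III and $\max_i\|g_i\|\le R$, with $L$, $\mu$, $b$ and $B$ fixed. The rule may depend on the problem.

### 4.1. Model one: dimension $d$

Let $2d$ divide $N$, and let the $g_i$ take the values $\pm Re_1,\dots,\pm Re_d$ equally often. Then $(\operatorname{tr}\Sigma^{1/2})^2=dR^2$, and Theorem 3.4 gives a lower bound. For an arbitrary problem, Design II with $\hat G=G$ gives an upper bound through (2.4), Lemma 3.3 and Theorem 3.3. The minimax value in dimension $d$ therefore satisfies
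$$\frac{b^4}{(B-b)^2}\,dR^2\ \le\ \sup_\phi\inf_{\text{rules}}\mathcal E\ \le\ \frac{2^{10}\ell B^4}{(B-b)^2}\,dR^2+\frac{B^4L^2R^2}{4(v\mu-1)^2}.$$
Here $v$ is given by (2.5), and the last term depends on neither $N$ nor $d$. The two sides also show that the cost of narrowing the band has order $(B-b)^{-2}$.

The comparison extends to individual problems. Let $c_G$ be the ratio of the maximum to the mean of the numbers $g_i^TMg_i$, with $M$ as in Theorem 3.4. The matrix $c_G(\operatorname{tr}\Sigma^{1/2})\Sigma^{1/2}+\epsilon I$ is feasible for every $\epsilon>0$. Hence
$$\Lambda\le c_G(\operatorname{tr}\Sigma^{1/2})^2.$$
On each problem, Design II with $\hat G=G$ is thus optimal up to a factor $O(c_G\ell B^4/b^4)$ and the additive term $\|\beta\|^2$.

### 4.2. Model two: unrestricted dimension

Let the $g_i$ be the vertices of a regular simplex centered at the origin of $\mathbb R^{N-1}$. Then $\langle g_i,g_k\rangle=-R^2/(N-1)$ for $i\ne k$, so $\chi=R^2/\sqrt{N-1}$. Theorem 3.5 gives
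$$\mathcal E\ge NR^2\Big(V_*-\frac{C_0}{\sqrt{N-1}}\Big). \tag{4.1}$$
Design I, with $v$ minimizing $V$, has $\mathcal E\le NV_*R^2+O(R^2)$ on every problem. The minimax value is therefore
$$\big(V_*+O(N^{-1/2})\big)NR^2 .$$
As $B/b\to1$, we have $\vartheta\sim2(B-v)/B^2$, and (2.3) gives $V_*\sim2b^4/(B-b)^2$.

Finally, let $N$ be even and consider a rule that sees only the indices. On these models, $\omega_T=\sum_ic_ig_i$ with random coefficients that do not depend on $G$. So $\mathbb E\|\omega_T\|^2$ is linear in $G^TG$. A uniformly random sequence of scalars $g_i=\pm R$ with sum zero has the same expected Gram matrix as the simplex. Hence some one-dimensional problem satisfies (4.1). Information about the gradients is therefore necessary to remove the factor $N$.

## 5. Conclusions

The position of the step inside the band $[b/j,B/j]$ affects the order of convergence of SGD. Rules that see only the indices have minimax error $(V_*+o(1))NR^2/T^2$. Rules that also use gradients replace $N$ by $d\min\{d,\ln N\}$, up to constants, and no rule can replace it by less than order $d$.

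We do not know whether the factor $\ell$ is necessary, or what the optimal constant is on problems with large $c_G$. Design II uses few gradients but is expensive in other respects: it stores $\hat G$, and each evaluation of $U$ requires a box-constrained quadratic program. A cheaper rule with the same guarantee remains to be found.
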